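# Length and convergence rate of the gradient method on equinormed sets described by few quadratic functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fraikin, Nesterov and Van Dooren proved that the accumulation points of their gradient method over a compact equinormed set are stationary. We bound the whole trajectory when the objective and the constraints are polynomials of degree at most $d$ in $K$ quadratic functions of $N$ variables, with at most $K$ inequality constraints. The step parameter $\ell$ must exceed the Lipschitz constant $L$ of the gradient, but no constraint qualification or nondegeneracy is needed. Put $D=(33d(1+N/K))^{5K+5}$, which is polynomial in $N$ for fixed $K$. On a set of radius $r$, every trajectory has length at most $\ell rD/(\ell-L)$, whatever the coefficients, and the iterates converge at the rate $O(i^{-1/D})$. For $N\ge K\ge17$ and $d\ge4$, neither statement holds with a number smaller than $(dN/K)^{K/32}$ in place of $D$. For the coupling of two matrices of orders $m$ and $n$ through isometries of rank $k$, we deduce that the gradient and SVD algorithms, with sufficiently large shifts, reach tolerance $\varepsilon$ in $(m+n)^{O(k^2)}/\varepsilon$ steps.

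*AMS classification:* 65K10; 90C26; 14P10; 15A60

*Keywords:* Gradient method; Equinormed set; Quadratic map; Trajectory length; Łojasiewicz exponent

## 1. Introduction

Let $A$ and $B$ be real square matrices of orders $m$ and $n$. Fraikin, Nesterov and Van Dooren [9,10] studied the maximization of the coupling

$$c(U,V)=\langle U^TAU,\,V^TBV\rangle,\qquad U^TU=V^TV=I_k. \tag{1.1}$$

In [9] they introduced a gradient method for minimizing a smooth function over any compact set on which the norm is constant. Their Theorem 1 states that the objective decreases and that every accumulation point is stationary. Its proof shows that the gradient mapping $\phi_\ell(X_i)$ is summable, so its smallest value in $T$ steps is $O(1/T)$. The theorem does not say whether the iterates converge, how far they travel, or how fast they approach a limit.

Later work answers part of this. Related guarantees on general sets are given in [14,18]. For semi-algebraic data, the theory of Attouch, Bolte and Svaiter [2] yields convergence and finite length, with constants depending on the instance. Josz [13] obtained uniform, non-explicit length estimates for unconstrained gradient descent on a given definable function. Explicit bounds under convexity or Polyak–Łojasiewicz conditions appear in [12]. Rates follow from Łojasiewicz exponents [1]. The exponent is $1/2$ for certain quadratic problems with orthogonality constraints [17], but the general explicit estimates [7,16] lead to rates $i^{-1/D}$ with $D$ exponential in the number of variables. The bounds of D'Acunto and Kurdyka [8] on the length of continuous gradient trajectories are also exponential in the number of variables.

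Problem (1.1) depends on its $(m+n)k$ variables only through $O(k^2)$ quadratic functions. Sets defined by few quadratics are known to have polynomial complexity in several respects [3,11]. The work closest to ours is that of Coste and Moussa [6], who bounded their geodesic diameter by a polynomial in the dimension. They used the talweg method of [8], which compares gradient trajectories with a curve of points where the gradient is smallest on each level set; see also [5]. We borrow that method.

We treat the discrete iteration, on possibly singular or disconnected sets, when all data are polynomials of degree at most $d$ in $K$ quadratic functions of $N$ variables. We assume at most $K$ inequality constraints and a step parameter larger than the Lipschitz constant. We obtain a length bound independent of the coefficients, a uniform $O(1/T^2)$ bound for the gradient mapping, and a rate for the iterates. All three are governed by one number $D$, which is polynomial in $N$ for fixed $K$. For $N\ge K\ge17$ and $d\ge4$, we show that the best such number for the length and for the rate is $(dN/K)^{\Theta(K)}$. To our knowledge these upper and lower bounds are new. Our hypotheses are narrower than those of [9, Theorem 1], but they cover the coupling problem for all $A$ and $B$.

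Section 2 describes the class of problems. Section 3 proves the convergence theorem, and Section 4 applies it to the two algorithms of [9]. Section 5 contains the lower bounds.

## 2. Problems described by few quadratic functions

Spaces of matrices carry the Frobenius inner product and are identified with Euclidean spaces. The spectral norm is written $\|\cdot\|_2$. A nonempty compact set $\mathcal Q$ is *equinormed* of radius $r>0$ if $\|X\|=r$ on $\mathcal Q$.

**Definition 1.** Let $\mathcal Q$ be a nonempty compact subset of a Euclidean space of dimension at most $N$. The pair $(f,\mathcal Q)$ has *format* $(N,K,d)$ if

$$f=F\circ q,\qquad \mathcal Q=\{X:\ P_j(q(X))=0,\ R_l(q(X))\ge0\ \text{ for all } j,l\},$$

where $q=(q_1,\dots,q_K)$ consists of polynomials of degree at most two, and $F,P_j,R_l$ are polynomials of degree at most $d$. There may be any finite number of equations and at most $K$ inequalities. Here $N,K,d\ge1$, and we put

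$$D=\bigl(33\,d\,(1+N/K)\bigr)^{5K+5}. \tag{2.1}$$

Every polynomial problem of degree $d$ with $N$ variables and at most $N$ inequalities has format $(N,N,d)$: take for $q$ the coordinates. The definition is most useful when $K$ is much smaller than $N$.

For (1.1), let $q$ list the entries of $U^TAU$ and $V^TBV$ and the upper triangular entries of $U^TU$ and $V^TV$. The format is $((m+n)k,\,3k^2+k,\,2)$. Since $m+n\ge2k$, we get

$$D\le D_{m,n,k}:=\bigl(55(m+n)/k\bigr)^{25k^2}. \tag{2.2}$$

The following notion of subgradient requires no regularity of the set.

**Definition 2.** A vector $e$ is a *proximal subgradient* of $(f,\mathcal Q)$ at $X\in\mathcal Q$ if, for some $\Lambda\ge0$,

$$f(Y)\ge f(X)+\langle e,Y-X\rangle-\Lambda\|Y-X\|^2\qquad\forall\,Y\in\mathcal Q.$$

## 3. The gradient method and its convergence

### 3.1. Preliminaries

Let $\mathcal Q$ be equinormed, and let $\nabla f$ be $L$-Lipschitz on its convex hull. For $\ell>0$ put $C(X)=\ell X-\nabla f(X)$. The gradient mapping of [9] is

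$$\phi_\ell(X)=\max_{Y\in\mathcal Q}\Bigl[\langle\nabla f(X),X-Y\rangle-\frac\ell2\|Y-X\|^2\Bigr]=\max_{Y\in\mathcal Q}\langle C(X),Y-X\rangle .$$

The two expressions agree because $\|Y-X\|^2=-2\langle X,Y-X\rangle$ on $\mathcal Q$. The function $\phi_\ell$ is continuous and nonnegative on $\mathcal Q$. If $\phi_\ell(X)=0$, then $f$ has zero derivative at $X$ along every smooth curve in $\mathcal Q$ through $X$. The gradient method starts from $X_0\in\mathcal Q$ and takes any

$$X_{i+1}\in\operatorname{Arg\,max}_{Y\in\mathcal Q}\langle C(X_i),Y\rangle . \tag{3.1}$$

We first record the standard estimates for one step.

**Lemma 3.** *Let $s_i=\|X_{i+1}-X_i\|$. Then:*

1. $f(X_i)-f(X_{i+1})\ge\frac{\ell-L}2s_i^2$ *and* $s_i\le\frac2\ell\|\nabla f(X_i)\|$;
2. *there is a proximal subgradient at $X_{i+1}$ of norm at most* $(\ell+L)s_i$;
3. $\phi_\ell(X_{i+1})\le(\ell+L)s_is_{i+1}$.

**Proof.** The inequality $\phi_\ell(X_i)\ge0$ reads $\langle\nabla f(X_i),X_i-X_{i+1}\rangle\ge\frac\ell2s_i^2$. Together with the Lipschitz condition, this gives the first item.

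Put $e=C(X_i)-C(X_{i+1})$, so that $\|e\|\le(\ell+L)s_i$. By (3.1),

$$\langle C(X_{i+1}),Y-X_{i+1}\rangle\le-\langle e,Y-X_{i+1}\rangle\qquad\forall\,Y\in\mathcal Q .$$

Taking $Y=X_{i+2}$ gives the third item. The same inequality can be written

$$\langle\nabla f(X_{i+1}),Y-X_{i+1}\rangle\ge\langle e,Y-X_{i+1}\rangle-\tfrac\ell2\|Y-X_{i+1}\|^2 .$$

Hence $e$ is a proximal subgradient with $\Lambda=(\ell+L)/2$. □

Besides Sard's theorem and the area formula, we use two classical tools.

*Semi-algebraic functions* [4]. Sets defined by first-order formulas with polynomial conditions are semi-algebraic. A polynomial has finitely many critical values on a sphere. A semi-algebraic function of one variable has one-sided limits in $[-\infty,\infty]$ at every point and at infinity. On a sufficiently short interval to the right of a point $t_*$, it is continuous, and it either vanishes identically or equals $c(t-t_*)^\theta(1+o(1))$ with $c\ne0$.

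*The two-homogeneous Bézout bound* [19]. Consider $n_1+n_2$ polynomial equations in $(x,z)\in\mathbb C^{n_1}\times\mathbb C^{n_2}$. Suppose that the $j$th has bidegree at most $(a_j,b_j)$, meaning degree at most $a_j$ in $x$ and $b_j$ in $z$. Then the number of isolated solutions is at most the coefficient of $\xi^{n_1}\eta^{n_2}$ in $\prod_j(a_j\xi+b_j\eta)$.

### 3.2. The smallest gradient on a level set

We begin without constraints. Part (i) of the next lemma is a talweg estimate of the type used in [6,8]. Part (ii) will control the rate. We use the conventions $\min\emptyset=\infty$, $1/\infty=0$ and $1/0=\infty$.

**Lemma 4.** *Let $H=G\circ q$ on $\mathbb R^\nu$, where $q$ has $\kappa$ components of degree at most two and $\deg G\le\delta$, with $\delta\ge1$. For $\rho>0$ define*

$$\lambda_H(t)=\min\{\|\nabla H(x)\|:\ \|x\|\le\rho,\ H(x)=t\},$$

$$J=2\kappa+2,\qquad \Delta=(4\delta)^J\binom{\nu+1+J}{J}.$$

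*Then:*

(i) $\int_{\mathbb R}dt/\lambda_H(t)\le2(\nu+1)\rho\Delta$;

(ii) *there is a nonzero complex polynomial $\Pi$ of degree at most $\Delta$ such that $\Pi(t,\lambda_H(t)^2)=0$ for all but countably many $t$ with $\lambda_H(t)<\infty$.*

**Proof.** Add a variable on which $H$ does not depend, and replace the ball by the sphere $\Sigma$ of radius $\rho$ in $\mathbb R^{\nu+1}$. This does not change $\lambda_H$. Put $\gamma=\|\nabla H\|^2$, where the gradient is the Euclidean one.

*A curve of near-minimizers.* By Sard's theorem, almost every $v\in\mathbb R^{\nu+1}$ is a regular value of

$$\Sigma\times\mathbb R^2\ni(x,\tau_1,\tau_2)\longmapsto\nabla\gamma(x)-\tau_1\nabla H(x)-\tau_2x .$$

Fix such a $v\ne0$. Its preimage $\Gamma$ is a smooth curve, possibly empty.

Let $t\in H(\Sigma)$ be a regular value of $H|_\Sigma$; this excludes finitely many $t$. Let $x_t$ minimize $\gamma-\langle v,\cdot\rangle$ on $\Sigma\cap H^{-1}(t)$. By the Lagrange multiplier rule, $x_t$ is the $x$-component of a point of $\Gamma$. Moreover,

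$$\lambda_H(t)^2\le\gamma(x_t)\le\lambda_H(t)^2+2\rho\|v\|. \tag{3.2}$$

*Counting intersections.* Put $p=p(x,z)=\sum_j\partial_jG(z)\nabla q_j(x)$, so that $p(x,q(x))=\nabla H(x)$. With new unknowns $z,y\in\mathbb R^\kappa$, the equations of $\Gamma$ become

$$2\sum_j\partial_jG(z)\,\nabla^2q_j\,p+2\sum_{j,l}\partial_j\partial_lG(z)\,y_l\,\nabla q_j(x)-\tau_1p-\tau_2x=v, \tag{3.3}$$

$$z=q(x),\qquad y_l=\nabla q_l(x)^Tp\quad(1\le l\le\kappa),\qquad x^Tx=\rho^2. \tag{3.4}$$

The equations for $z$ and $y$ merely define them as functions of $x$. Hence the system has a Jacobian of full row rank at each point corresponding to $\Gamma$.

Group the unknowns as $x\in\mathbb C^{\nu+1}$ and $(z,y,\tau_1,\tau_2)\in\mathbb C^J$. The $\nu+1$ equations (3.3) are affine in $x$ and have bidegree at most $(1,2\delta)$. The $J-1$ equations (3.4) have bidegree at most $(2,4\delta)$. Append any one equation of bidegree at most $(2,4\delta)$. The number of isolated solutions is then at most the coefficient of $\xi^{\nu+1}\eta^J$ in

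$$(\xi+2\delta\eta)^{\nu+1}(2\xi+4\delta\eta)^J,$$

and this coefficient is $\Delta$.

*Proof of* (i). For almost every $c$, the hyperplane $x_j=c$ meets $\Gamma$ transversally. The intersection points are nonsingular, hence isolated, solutions, so there are at most $\Delta$ of them. Writing $s$ for arc length on $\Gamma$, the area formula gives

$$\int_\Gamma\Bigl\|\frac{dx}{ds}\Bigr\|\,ds\le\sum_{j=1}^{\nu+1}\int_{-\rho}^{\rho}\#(\Gamma\cap\{x_j=c\})\,dc\le2(\nu+1)\rho\Delta .$$

Let $\Gamma'$ be the semi-algebraic subset of $\Gamma$ on which $\gamma(x)\le\lambda_H(H(x))^2+2\rho\|v\|$. By (3.2), $H$ takes on $\Gamma'$ all but finitely many of the values in $H(\Sigma)$. Since $|dH/ds|\le\sqrt\gamma\,\|dx/ds\|$, a second use of the area formula gives

$$\int_{\mathbb R}\frac{dt}{\sqrt{\lambda_H(t)^2+2\rho\|v\|}}\le\int_{\Gamma'}\Bigl\|\frac{dx}{ds}\Bigr\|\,ds\le2(\nu+1)\rho\Delta .$$

Let $v\to0$ through regular values and apply Fatou's lemma.

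*Proof of* (ii). By the rank condition, each point of $\Gamma$ lies on a one-dimensional irreducible component of the complex solution set of (3.3)–(3.4). Let $Z$ be the union of the one-dimensional components on which $G(z)$ is not constant. The other one-dimensional components account for finitely many values of $t=G(z)$.

Consider the map $\pi=(G(z),p^Tp)$. The Zariski closure of $\pi(Z)$ is empty or is a plane curve, say of degree $b$. A generic line meets this curve in $b$ distinct points of $\pi(Z)$. It also avoids the images of the finitely many points where a component of $Z$ meets another component of the solution set. Preimages in $Z$ of the $b$ points are therefore isolated solutions of the system completed by the equation of the line. That equation has bidegree at most $(2,2\delta)$, so $b\le\Delta$.

Thus a nonzero polynomial $\Pi_v$ of degree at most $\Delta$ satisfies $\Pi_v(t,\gamma(x_t))=0$ for all but finitely many $t\in H(\Sigma)$. Normalize its coefficient vector to have norm one, and choose regular values $v\to0$ along which $\Pi_v$ converges. By (3.2), the limit has the required property. □

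The bound in Lemma 4 does not depend on the coefficients, so it survives an exact limit of penalty functions. This removes any need for regularity of the constraints. We also add a variable $w$, which turns one nearly stationary point into an interval of nearly stationary values. This lets us handle discrete steps, including jumps between components.

**Lemma 5.** *Let $(g,\mathcal S)$ have format $(N,K,d)$, let $\|x\|\le r$ on $\mathcal S$, and let $r,\alpha>0$. There is a measurable function $\lambda:\mathbb R\to[0,\infty]$ such that:*

(a) $\int_{\mathbb R}dt/\lambda(t)\le rD/4$;

(b) *for every $t_*$ there is $c>0$ such that $\lambda(t)\ge c(t-t_*)^{1-1/D}$ for all $t>t_*$ close enough to $t_*$;*

(c) *if $e$ is a proximal subgradient at $\bar x\in\mathcal S$ and $0<w<2r$, then*

$$\lambda\bigl(g(\bar x)+\alpha w^2\bigr)\le\|e\|+2\alpha w .$$

**Proof.** Multiply the $R_l$ by a positive constant so that $\sum_lR_l(q(x))\le r^2$ on $\mathcal S$. For $M>0$ put

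$$h_M(x,y)=g(x)+M\Bigl[\sum_jP_j(q(x))^2+\sum_l\bigl(R_l(q(x))-y_l^2\bigr)^2\Bigr],$$

$$H_M(x,y,w)=h_M(x,y)+\alpha w^2 .$$

The function $H_M$ is a polynomial of degree at most $2d$ in the quadratic functions $q_j(x)$, $y_l^2$ and $w^2$. Apply Lemma 4 with $\nu\le N+K+1$, $\kappa\le2K+1$, $\delta=2d$ and $\rho=3r$. We may take

$$\Delta=(8d)^{4K+4}\binom{N+5K+6}{4K+4}\le\bigl(33d(1+N/K)\bigr)^{4K+4},$$

where we used $\binom{a}{b}\le(\mathrm e\,a/b)^b$. Since $N+K+2\le(K+2)(1+N/K)$, it follows that

$$24(N+K+2)\Delta\le D. \tag{3.5}$$

The function $(M,t)\mapsto\lambda_{H_M}(t)$ is semi-algebraic, with the value $\infty$ allowed. Hence

$$\lambda(t)=\lim_{M\to\infty}\lambda_{H_M}(t)$$

exists and is semi-algebraic. Fatou's lemma, Lemma 4(i) and (3.5) give (a).

For (b), take a limit of the normalized polynomials of Lemma 4(ii) along a sequence $M\to\infty$. We obtain $\Pi\ne0$ of degree at most $\Delta$ such that $\Pi(t,\lambda(t)^2)=0$ for all but countably many $t$ with $\lambda(t)<\infty$.

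If $\lambda=\infty$ just to the right of $t_*$, there is nothing to prove. Otherwise (a) forces

$$\lambda(t)=c(t-t_*)^\theta(1+o(1)),\qquad c>0,\quad\theta<1 .$$

By continuity, the polynomial relation holds on a whole interval to the right of $t_*$. Expand it in the monomials $(t-t_*)^j\lambda^{2l}$. Two distinct monomials must have the same order at $t_*$, so $j+2\theta l=j'+2\theta l'$ with $0<|l-l'|\le\Delta$. Thus $2\theta$ is a rational number less than $2$ with denominator at most $\Delta$. Therefore $\theta\le1-1/(2\Delta)\le1-1/D$, which proves (b).

For (c), put $\bar y_l=R_l(q(\bar x))^{1/2}$ and $\bar\xi=(\bar x,\bar y)$. With $\Lambda$ as in Definition 2, let $\xi_M=(x_M,y_M)$ minimize

$$h_M(\xi)-\langle e,x-\bar x\rangle+(\Lambda+1)\|\xi-\bar\xi\|^2$$

over the points $\xi=(x,y)$ with $\|\xi-\bar\xi\|\le1$. The minimum is at most $g(\bar x)$. Hence any accumulation point $\xi$ of $\xi_M$, as $M\to\infty$, has zero penalty. It therefore satisfies $x\in\mathcal S$ and

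$$g(x)-\langle e,x-\bar x\rangle+(\Lambda+1)\|\xi-\bar\xi\|^2\le g(\bar x).$$

Definition 2 now forces $\xi=\bar\xi$. Consequently $\xi_M\to\bar\xi$ and

$$g(x_M)\le h_M(\xi_M)\le g(\bar x)+o(1),$$

so $h_M(\xi_M)\to g(\bar x)$. For large $M$ the minimizer is interior, and the optimality condition gives $\nabla h_M(\xi_M)\to(e,0)$.

Since $w>0$, for large $M$ we can choose $w_M\to w$ with $H_M(\xi_M,w_M)=g(\bar x)+\alpha w^2$. These points eventually lie in the ball of radius $3r$, because $\|\bar\xi\|^2+w^2<6r^2$. The gradient of $H_M$ at these points tends to $(e,0,2\alpha w)$. This proves (c). □

### 3.3. Length and rate of the trajectories

The next lemma uses the two descent conditions of [2]. We state it for a general sequence because Section 4 needs it in this form.

**Lemma 6.** *Let $(g,\mathcal S)$ and $r$ be as in Lemma 5. Let $x_i\in\mathcal S$, $0\le s_i\le2r$ and $\alpha,\beta>0$. Suppose that, for every $i$,*

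$$g(x_i)-g(x_{i+1})\ge\alpha s_i^2$$

*and there is a proximal subgradient at $x_{i+1}$ of norm at most $\beta s_i$. Then*

$$\sum_{i\ge0}s_i\le\Bigl(2+\frac\beta\alpha\Bigr)\frac{rD}4,\qquad\sum_{j\ge i}s_j=O(i^{-1/D}).$$

**Proof.** The values $t_i=g(x_i)$ decrease to a finite limit $t_*$. By Lemma 5(c), we have $\lambda\le(\beta+2\alpha)s_i$ on the interval $(t_{i+1},t_{i+1}+\alpha s_i^2)$. The integral of $1/\lambda$ over this interval is therefore at least $\alpha s_i/(\beta+2\alpha)$. The interval is contained in $(t_{i+1},t_i)$, so

$$\sum_{j\ge i}s_j\le\Bigl(2+\frac\beta\alpha\Bigr)\int_{t_*}^{t_i}\frac{dt}{\lambda(t)}. \tag{3.6}$$

With Lemma 5(a), this proves the first assertion.

Put $\varepsilon_i=t_i-t_*$. If some $\varepsilon_i$ vanishes, all later steps vanish. Otherwise, let $w\to0$ in Lemma 5(c) and use Lemma 5(b). For large $i$ this gives

$$\beta s_i\ge c\,\varepsilon_{i+1}^{1-1/D}\ge c\,\varepsilon_{i+1},$$

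and so $\varepsilon_i-\varepsilon_{i+1}\ge c'\varepsilon_{i+1}^2$ for some $c'>0$. If $\varepsilon_{i+1}\ge\varepsilon_i/2$, then $1/\varepsilon_{i+1}-1/\varepsilon_i\ge c'/2$. If not, this difference is at least $1/\varepsilon_0$. Hence $\varepsilon_i=O(1/i)$. By Lemma 5(b), the right side of (3.6) is $O(\varepsilon_i^{1/D})$. □

We can now state the main result.

**Theorem 1.** *Let $\mathcal Q$ be equinormed of radius $r$, let $(f,\mathcal Q)$ have format $(N,K,d)$, and let $\nabla f$ be $L$-Lipschitz on the convex hull of $\mathcal Q$. Let $\ell>L$, and let $D$ be given by (2.1). Every sequence generated by (3.1) decreases $f$ monotonically and converges to a point $X_*$ with $\phi_\ell(X_*)=0$. Moreover,*

$$\sum_{i\ge0}\|X_{i+1}-X_i\|\le\frac{\ell}{\ell-L}\,rD, \tag{3.7}$$

$$\min_{1\le i\le T}\phi_\ell(X_i)\le(\ell+L)\Bigl(\frac{\ell\,rD}{(\ell-L)\,T}\Bigr)^2\qquad(T\ge1), \tag{3.8}$$

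$$\|X_i-X_*\|=O(i^{-1/D}). \tag{3.9}$$

*The constant implied in (3.9) may depend on the problem and on the trajectory.*

**Proof.** By Lemma 3, the hypotheses of Lemma 6 hold with $\alpha=(\ell-L)/2$ and $\beta=\ell+L$. Then $2+\beta/\alpha=4\ell/(\ell-L)$. This gives (3.7), convergence, and (3.9). The third item of Lemma 3 gives

$$\sum_{i\ge1}\sqrt{\phi_\ell(X_i)}\le\sqrt{\ell+L}\,\sum_{i\ge1}\frac{s_{i-1}+s_i}2\le\sqrt{\ell+L}\,\sum_{i\ge0}s_i .$$

This implies (3.8) and, by continuity, $\phi_\ell(X_*)=0$. □

The strict inequality $\ell>L$ is needed for convergence. If $\mathcal Q=\{-1,1\}$, $f(X)=LX^2/2$ and $\ell=L$, then every sequence in $\mathcal Q$ satisfies (3.1).

The theorem extends to a union of $s$ sets $\mathcal Q_j$ of the same radius, provided that each $(f,\mathcal Q_j)$ has format $(N,K,d)$. One replaces $D$ by $sD$ in (3.7) and (3.8), and uses in Lemma 6 the minimum of the $s$ functions $\lambda$. Every compact semi-algebraic equinormed set, with a polynomial objective, is such a union for some format [4].

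## 4. Computational aspects

### 4.1. The two algorithms

Write $\mathcal S$ for the set of feasible pairs $(U,V)$ in (1.1), and put $\mu=\|A\|_2\|B\|_2$. The set $\mathcal S$ is equinormed of radius $\sqrt{2k}$.

The *gradient algorithm* of [9], with fixed $\ell$, takes for $U_{i+1}$ and $V_{i+1}$ polar factors of

$$\ell U_i+\nabla_Uc(U_i,V_i)\qquad\text{and}\qquad\ell V_i+\nabla_Vc(U_i,V_i).$$

This is (3.1) for $f=-c$ on $\mathcal S$. On the convex hull of $\mathcal S$ we have $\|U\|_2,\|V\|_2\le1$. The second derivative of $c$ in a direction $(E_1,E_2)$ is therefore bounded in absolute value by

$$2\mu\bigl(\|E_1\|^2+\|E_2\|^2+4\|E_1\|\|E_2\|\bigr)\le6\mu\bigl(\|E_1\|^2+\|E_2\|^2\bigr).$$

So we may take $L=6\mu$.

The *SVD algorithm* of [9,10] works with $W_i=U_iV_i^T$ and a shift $a$. It takes for $U_{i+1}$ and $V_{i+1}$ the $k$ leading left and right singular vectors of

$$aW_i+AW_iB^T+A^TW_iB .$$

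By von Neumann's trace inequality, this is (3.1) on the equinormed set $\mathcal W=\{UV^T:(U,V)\in\mathcal S\}$, with

$$f(W)=-\langle W,AWB^T\rangle,\qquad\ell=a,\qquad L=2\mu .$$

Note that $f(UV^T)=-c(U,V)$. Convergence of this algorithm was left open in [9]. Once it is written as (3.1), convergence also follows from [2], though without the bounds below.

### 4.2. Number of iterations

Both algorithms are stopped in [9] when $\|W_{i+1}-W_i\|$ falls below a tolerance.

**Corollary 7.** *Let $A$ and $B$ be arbitrary. Run the gradient algorithm with $\ell>L=6\mu$, or the SVD algorithm with $\ell=a>L=2\mu$, from any feasible pair. Then $W_i=U_iV_i^T$ converges to a matrix $W_*$, and*

$$\sum_{i\ge0}\|W_{i+1}-W_i\|\le\frac{2\ell\sqrt k}{\ell-L}\,D_{m,n,k},\qquad\|W_i-W_*\|=O\bigl(i^{-1/D_{m,n,k}}\bigr).$$

*In particular, if $\ell\ge2L$, at most $4\sqrt k\,D_{m,n,k}/\varepsilon$ steps satisfy $\|W_{i+1}-W_i\|\ge\varepsilon$.*

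**Proof.** The map $(U,V)\mapsto UV^T$ is $\sqrt2$-Lipschitz on $\mathcal S$. For the gradient algorithm, the result therefore follows from Theorem 1 and (2.2).

For the SVD algorithm, let $E$ be a proximal subgradient of $(f,\mathcal W)$ at $UV^T$. The Lipschitz bound and the identity

$$U'V'^T-UV^T=(U'-U)V^T+U(V'-V)^T+(U'-U)(V'-V)^T$$

show that $(EV,E^TU)$ is a proximal subgradient of $(-c,\mathcal S)$ at $(U,V)$. Its norm is at most $\sqrt2\|E\|$. Apply Lemma 3 on $\mathcal W$. Then apply Lemma 6 on $\mathcal S$ with

$$x_i=(U_i,V_i),\quad s_i=\|W_{i+1}-W_i\|,\quad r=\sqrt{2k},\quad\alpha=\tfrac{\ell-L}2,\quad\beta=\sqrt2(\ell+L).$$

Since $2+\beta/\alpha\le4\sqrt2\,\ell/(\ell-L)$, the stated bounds follow. □

For fixed $k$, the number of steps is thus polynomial in $m+n$ and linear in $1/\varepsilon$, uniformly in $A$ and $B$. The argument of [9] gives order $\varepsilon^{-2}$ with a much smaller constant, so the new count is the better one only for small tolerances.

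Some dependence on the dimension is unavoidable. Take $n=k=1$, $B=1$ and $A=\operatorname{diag}(1,\dots,m)$, and let $U_0$ be proportional to $(\eta^{j^2})_{j=1}^m$. In the gradient algorithm, $U_i$ is proportional to $(\eta^{j^2}(\ell+2j)^i)_j$. Component $j+1$ overtakes component $j$ when $i/\log(1/\eta)$ passes

$$(2j+1)\Big/\log\frac{\ell+2j+2}{\ell+2j},$$

and these thresholds increase strictly with $j$. As $\eta\to0$, the trajectory therefore passes arbitrarily close to each coordinate vector in turn. For small $\eta$ its length is at least $m-1$.

## 5. Examples of long and slow trajectories

We now show that $D$ has the right form. Chains of powers are a classical source of large Łojasiewicz exponents; see for instance [15]. The point of the construction below is that a chain of arbitrary length can be imposed with only eight quadratic functions.

**Theorem 2.** *Let $N\ge K\ge17$ and $d\ge4$, and put $D_0=(dN/K)^{K/32}$.*

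(a) *There are a Euclidean sphere $\mathcal Q$ of radius $r$ and a number $L$ with the following property. For each $\ell>L$ there is an objective $f$, with $L$-Lipschitz gradient on the ball and with $(f,\mathcal Q)$ of format $(N,K,d)$, for which some trajectory of (3.1) has length at least $rD_0$.*

(b) *There is an equinormed problem of format $(N,K,d)$, with $L=2$, such that for each $\ell>2$ some trajectory satisfies $\|X_i-X_*\|\ge c\,i^{-1/D_0}$ for all $i\ge1$, with $c>0$.*

In this range of parameters, $D\le(dN/K)^{25K}$. The upper and lower bounds thus differ only by a constant factor in the exponent.

**Proof.** Put

$$p=\lfloor(K-1)/8\rfloor,\qquad h=\lfloor(N-1)/(2p)\rfloor,\qquad u=\lfloor d/2\rfloor .$$

Then $p\ge\max\{2,K/16\}$, $h\ge3N/K\ge3$ and $u\ge\max\{2,d/3\}$. For $x=(x_{b,j})\in\mathbb C^{p\times h}$ define

$$\Theta(x)=\sum_{b=1}^p\sum_{j<h}|x_{b,j+1}-x_{b,1}x_{b,j}|^2+\sum_{b<p}|x_{b+1,1}-x_{b,h}^{\,u}|^2 .$$

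To each row $b$ attach eight real polynomials of degree at most two. Six are the real and imaginary parts of

$$x_{b,1},\qquad x_{b,h},\qquad\sum_{j<h}\bar x_{b,j}x_{b,j+1}.$$

The other two are $\sum_{j<h}|x_{b,j}|^2$ and $\sum_{j<h}|x_{b,j+1}|^2$. Expanding the squares shows that $\Theta$ is a polynomial of degree at most $2u\le d$ in these $8p$ functions. One more quadratic function gives the squared norm. Since $8p+1\le K$ and $2ph+1\le N$, both examples below have format $(N,K,d)$.

Put $\omega_{b,j}=j(hu)^{b-1}$. These are distinct positive integers. The zeros of $\Theta$ are the points

$$\chi(\zeta)=(\zeta^{\omega_{b,j}})_{b,j},\qquad\zeta\in\mathbb C .$$

Moreover, $\Theta$ is invariant under the isometries

$$x_{b,j}\longmapsto\exp(\mathrm i\,\omega_{b,j}\theta)\,x_{b,j},\qquad\theta\in\mathbb R. \tag{5.1}$$

The largest exponent is $\omega=h^pu^{p-1}$. Since $h^{p-1}\ge p$ and $hu\ge dN/K$,

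$$\omega/\sqrt{ph}\ge h^{p/2}u^{p-1}\ge(hu)^{p/2}\ge D_0. \tag{5.2}$$

(a) Let $\mathcal Q$ be the sphere of radius $r=\sqrt{ph}$ in $\mathbb C^{p\times h}$. The zeros of $\Theta$ on $\mathcal Q$ form the closed curve $\Gamma=\{\chi(\zeta):|\zeta|=1\}$. Let $L$ be a Lipschitz constant of $\nabla\Theta$ on the ball, and fix $\ell>L$. For $\eta>0$ take

$$f=\Theta+\eta\operatorname{Re}x_{1,1},\qquad X_0=\chi(\mathrm i).$$

Since $f(X_i)\le f(X_0)=0$, every iterate satisfies $\operatorname{Re}x_{1,1}\le0$ and $\Theta\le\eta r$.

In what follows, $o(1)$ refers to $\eta\to0$ and is uniform in $i$. By compactness, $X_i$ is within $o(1)$ of $\Gamma$. Since $\nabla\Theta$ vanishes on $\Gamma$, Lemma 3 gives $\|X_{i+1}-X_i\|=o(1)$. Let $\theta_i\in[\pi/2,3\pi/2]$ be the argument of the entry $x_{1,1}$ of $X_i$. Then

$$X_i=\chi(\exp(\mathrm i\theta_i))+o(1),\qquad\theta_0=\pi/2,\qquad\theta_{i+1}-\theta_i=o(1).$$

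By Theorem 1, the sequence converges to a point $X_*$ with $\phi_\ell(X_*)=0$. Differentiating $f$ along the orbit (5.1) through $X_*$ gives $\operatorname{Im}x_{1,1}=0$ there. Hence $\theta_i\to\pi$.

For any fixed finite partition of $[\pi/2,\pi]$, the trajectory therefore passes within $o(1)$ of the corresponding points of $\Gamma$, in order. The lower limit of its length, as $\eta\to0$, is thus at least the length of this arc of $\Gamma$. The last coordinate alone shows that the arc has length at least $\pi\omega/2$. For small $\eta$, the trajectory has length at least $\omega$, and $\omega\ge rD_0$ by (5.2).

(b) Take

$$\mathcal Q=\{(x,y)\in\mathbb C^{p\times h}\times\mathbb R:\ \Theta(x)=0,\ \|x\|^2+y^2=1\},\qquad f=|x_{p,h}|^2 .$$

Then $L=2$. With $\zeta=x_{1,1}$, we have $f=|\zeta|^{2\omega}$ and $\|\nabla f\|=2|\zeta|^\omega$ on $\mathcal Q$. If $|\zeta|\le1/4$, then $\|\chi(\zeta)\|^2\le1/15$. So $y\ne0$ at such points, and $\zeta$ is a local coordinate on $\mathcal Q$ there.

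Start from a point with $\zeta_0=1/4$. Since $f$ decreases, $|\zeta_i|\le1/4$ for all $i$. Stationarity of the limit then forces $\zeta_i\to0$. By Lemma 3,

$$|\zeta_{i+1}|\ge|\zeta_i|\bigl(1-2|\zeta_i|^{\omega-1}\bigr),\qquad2|\zeta_i|^{\omega-1}\le\tfrac12 .$$

Hence $\zeta_i\ne0$, and $|\zeta_{i+1}|^{1-\omega}\le|\zeta_i|^{1-\omega}+c_\omega$ for a constant $c_\omega$. It follows that

$$\|X_i-X_*\|\ge|\zeta_i|\ge c\,i^{-1/(\omega-1)}\qquad(i\ge1).$$

Finally, $\omega-1\ge D_0$ by (5.2). □

## 6. Conclusion

For equinormed problems of format $(N,K,d)$ and $\ell>L$, we replaced the stationarity of accumulation points by explicit bounds on the length of the trajectory, on the gradient mapping and on the convergence exponent. These bounds are polynomial in the dimension when $K$ is fixed. For $N\ge K\ge17$ and $d\ge4$, those on the length and on the convergence exponent are optimal up to a constant factor in the exponent of $dN/K$.

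The examples of Section 5 are not coupling problems. For (1.1) itself we have an upper bound $(m+n)^{O(k^2)}$ on the length, but only a linear lower bound. We do not know whether the exponent must grow with $k$.
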